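# Smoothness of Adjoint Arcs and Duality Gaps in Regular Convex Problems with Second and Higher Order Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahmudov's dual of a convex Mayer problem with a differential inclusion of order $k\ge2$ is posed over adjoint arcs of class $W^{k,1}$. We determine how much smoothness can be demanded of these arcs. The graph of the inclusion is given by one convex inequality $g\le0$. The problem is assumed regular: it has an optimal arc with bounded $k$-th derivative along which this inequality is a regular mixed constraint. Restricting the components of the adjoint arc to a linear function space preserves strong duality for all regular problems with $g\in C^{1,1}$ if and only if the space contains $W^{2,2}$. In this class, therefore, the duality theorem holds at order two and fails at every higher order. It fails even for autonomous $C^\infty$ inclusions with fixed initial data. At order two it can fail when $\nabla g$ is only log-Lipschitz. For regular autonomous problems with real analytic $g$ there is no gap at any order, although for $k\ge3$ the dual may have no solution.

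**AMS Subject Classifications.** 34A60, 49N15, 49N60, 90C46.

## 1. Introduction

A dual problem in optimal control consists of a functional and a class of arcs over which it is maximized. For first order convex problems the usual class is that of absolutely continuous arcs, as in the theory of Rockafellar [11]. For differential inclusions (DFIs) of higher order, the choice of the class is less evident.

In the paper [7], Mahmudov constructs a dual of the Mayer problem with a second order DFI by a formal passage to the limit in discrete dual problems. Its variables are an adjoint arc $x^*\in W^{2,1}$ and an absolutely continuous auxiliary arc. The extension to arbitrary order $k$ is posed there as an open problem and taken up in [8], with $x^*\in W^{k,1}$. The paper [9] adds endpoint and state constraints. The proofs in [7,8] give equality of the optimal values once a solution of the Euler–Lagrange system is available in the stated class. They do not show that such a solution exists.

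The theory of regular mixed constraints [4] provides one derivative of the adjoint arc. A second is suggested by the calculus of variations, where the stress can have a square integrable derivative even for a degenerate convex integrand; see Carstensen and Müller [3], and also [2,13]. These are sufficient conditions for regularity, and they do not say which functions actually occur as adjoint arcs.

Our main result is that **every function in $W^{2,2}$ occurs as a component of an adjoint arc, in a problem whose dual has no other feasible direction**. The problem can be taken autonomous and regular (Definition 2.1), with a graph $\{g\le0\}$ of class $C^{1,1}$. Together with a matching regularity theorem, this identifies $W^{2,2}$ as the smallest admissible space for regular $C^{1,1}$ problems. To our knowledge, neither this characterization nor the gap examples below have appeared before.

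For the duals of [7,8], and for regular autonomous problems, the outcome is as follows.

| Class of $g$ | $k=2$ | $k\ge3$ |
|---|---|---|
| $C^{1,\gamma}$ for all $\gamma<1$ | a gap is possible | a gap is possible |
| $C^{1,1}$, or $C^\infty$ | no gap, dual attained | a gap is possible |
| real analytic | no gap, dual attained | no gap, attainment may fail |

These gaps are Lavrentiev phenomena of the dual problem: they disappear when all absolutely continuous adjoint arcs are admitted. The DFIs that exhibit them have unbounded values.

In *Section 2* the primal and dual problems are stated, and the classical multiplier rule is proved in the form we need.

In *Section 3* we show that the optimal adjoint arcs of regular $C^{1,1}$ problems belong to $W^{2,2}$. The proof adapts the difference quotient method of stress regularity to a time dependent constraint.

*Section 4* contains the main constructions. The first realizes an arbitrary $W^{2,2}$ function. The second shows that $C^\infty$ data do not give $W^{2,r}$ for any $r>2$. The third is a scalar second order problem with a gap.

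In *Section 5* we prove that regular autonomous analytic problems have no gap. Two examples show that attainment may fail and that autonomy is needed.

## 2. Necessary Facts and Statement of the Problem

We write $W_A$ for the support function of a set $A$ and $\varphi^*$ for the conjugate of $\varphi$. The class $C^{1,1}$ consists of functions whose first derivatives are locally Lipschitz in all variables. The letters $c,C$ denote positive constants.

Fix $k\ge2$. For $x\in W^{k,1}([0,1];\mathbb R^n)$ put
$$X=(x,x',\dots,x^{(k-1)}),\qquad z=x^{(k)},\qquad w=(X,z).$$
Let $g(t,w)$ be a real valued $C^1$ function, convex in $w$, and let $\nabla g$ be its gradient in $w$. Put
$$F(X,t)=\{z:g(t,X,z)\le0\},\qquad \Gamma(t)=\operatorname{gph}F(\cdot,t).$$
Let $\varphi$ be a finite convex function, and let $Q=Q_0\times\dots\times Q_{k-1}$ be a product of nonempty convex sets. The primal problem is
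$$(P_C)\qquad \text{minimize }\varphi(X(1))\quad\text{subject to}\quad x^{(k)}(t)\in F(X(t),t)\ \text{a.e.},\quad X(0)\in Q.$$
Its value is denoted by $\alpha$.

**Definition 2.1** A feasible arc is *regular* if $x^{(k)}\in L^\infty$ and
$$\operatorname*{ess\,inf}_{t\in[0,1]}\big(|g(t,w(t))|+|\nabla_zg(t,w(t))|\big)>0.$$
The problem is *regular* if it has a regular optimal arc.

For an absolutely continuous $p=(p_0,\dots,p_{k-1})$ with values in $(\mathbb R^n)^k$, put
$$x^*=p_{k-1},\qquad Sp=(0,p_0,\dots,p_{k-2}),\qquad \omega_p=(p'+Sp,\ x^*).$$
Then
$$\frac d{dt}\langle p,X\rangle=\langle\omega_p,w\rangle. \tag{1}$$
The dual functional is
$$J(p)=-\varphi^*(-p(1))-\int_0^1W_{\Gamma(t)}(\omega_p(t))\,dt-W_Q(p(0)).$$

The substitution $p_{k-1-j}=(-1)^jx^{*(j)}-\eta_j^*$, $1\le j<k$, turns $J$ into the dual functional of [8]. For $k=2$ and $\eta_1^*=v^*$ it is that of [7]. In both papers $x^*\in W^{k,1}$ and the $\eta_j^*$ are absolutely continuous. Their dual problem is therefore
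$$(P_C^*)\qquad \alpha^*=\sup\{J(p):p\in W^{1,1},\ x^*\in W^{k,1}\}.$$
More generally, let $\mathcal E$ be a linear space of real functions on $[0,1]$. We denote by $\alpha^*(\mathcal E)$ the supremum of $J(p)$ over those $p\in W^{1,1}$ for which all components of $x^*$ lie in $\mathcal E$.

By (1), every feasible $x$ satisfies
$$\begin{aligned}\varphi(X(1))-J(p)={}&\big[\varphi(X(1))+\varphi^*(-p(1))+\langle p(1),X(1)\rangle\big]\\&+\int_0^1\big[W_{\Gamma(t)}(\omega_p)-\langle\omega_p,w\rangle\big]dt+\big[W_Q(p(0))-\langle p(0),X(0)\rangle\big].\end{aligned} \tag{2}$$
The three brackets are nonnegative, so $J\le\alpha$. They vanish exactly when the Euler–Lagrange and transversality conditions hold.

The existence assertion in the next lemma is classical; see [4] for much more general multiplier rules.

**Lemma 2.1** Let $\tilde x$ be a regular optimal arc. Then $J$ attains the value $\alpha$ on $W^{1,1}$. Every maximizer $p$ is Lipschitz, is determined by its value at any one point, and satisfies
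$$\omega_p=\lambda\nabla g(t,\tilde w),\qquad \lambda\, g(t,\tilde w)=0,\qquad 0\le\lambda\le C|x^*|\quad\text{a.e.} \tag{3}$$
If $p\not\equiv0$, then for each $t_0\in[0,1]$ there are $j\in\{0,\dots,k-1\}$, a vector $b\ne0$ and a vector polynomial $\Pi$ such that
$$x^*(t)=(t-t_0)^jb+O(|t-t_0|^{j+1}),\qquad p(t)=\Pi(t)+O(|t-t_0|^{j+1}). \tag{4}$$
In particular, $x^*$ then has finitely many zeros.

*Proof.* We evaluate $g$ and its derivatives along $\tilde x$. Choose $c$ with $|g|+|\nabla_zg|\ge2c$ a.e., and put $E=\{t:|\nabla_zg|\ge c\}$. Outside $E$ we have $g\le-c$.

For a variation $h$, write $H=(h,\dots,h^{(k-1)})$ and $Dh=\langle\nabla g,(H,h^{(k)})\rangle$. Given $f\in L^\infty$, let $h_f$ solve
$$h^{(k)}=\mathbf 1_E\,\big(f-\langle\nabla_Xg,H\rangle\big)\frac{\nabla_zg}{|\nabla_zg|^2},\qquad H(0)=0.$$
Then $Dh_f=f$ on $E$ and $|H_f(1)|\le C\|f\|_{L^1}$. For small $\varepsilon>0$, we have $\operatorname{ess\,sup}g<0$ along the arc $\tilde x+\varepsilon h_{-1}$.

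Thus Slater's condition holds in $L^\infty$. The convex multiplier theorem [6, §8.3] gives a positive functional $\mu\in(L^\infty)^*$ with $\mu(g)=0$, such that $\tilde x$ minimizes $\varphi(X(1))+\mu(g(\cdot,w))$ over $x\in W^{k,\infty}$ with $X(0)\in Q$. Hence there is $\zeta\in\partial\varphi(\tilde X(1))$ with
$$\langle\zeta,H(1)\rangle+\mu(Dh)\ge0\quad\text{whenever }h\in W^{k,\infty},\ \tilde X(0)+H(0)\in Q. \tag{5}$$
Since $c\mathbf 1_{[0,1]\setminus E}\le-g$, the functional $\mu$ vanishes on functions supported outside $E$. Taking $h=\pm h_f$ in (5) gives $|\mu(f)|\le C\|f\|_{L^1}$. So $\mu$ has a bounded density $\lambda\ge0$, and $\lambda g=0$.

Let $p$ solve $p'+Sp=\lambda\nabla_Xg$, $p(1)=-\zeta$. By (1), inequality (5) becomes
$$\int_0^1\langle\lambda\nabla_zg-x^*,h^{(k)}\rangle\,dt\ge\langle p(0),H(0)\rangle.$$
It follows that $x^*=\lambda\nabla_zg$ and that $p(0)$ is normal to $Q$ at $\tilde X(0)$. All brackets in (2) vanish, so $J(p)=\alpha$.

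Conversely, for any maximizer, (2) shows that $\omega_p(t)$ is normal to $\Gamma(t)$ at $\tilde w(t)$ a.e. This gives (3), with $\lambda=\langle x^*,\nabla_zg\rangle/|\nabla_zg|^2$ where $g=0$. All maximizers therefore solve the same homogeneous linear system with bounded coefficients. This proves the Lipschitz and uniqueness assertions.

Finally, variation of constants and (3) give
$$p(t)=e^{-(t-t_0)S}p(t_0)+O\Big(\Big|\int_{t_0}^t|x^*(s)|\,ds\Big|\Big).$$
The first term is a polynomial with last block $\sum_i(t_0-t)^ip_{k-1-i}(t_0)/i!$. If $p\not\equiv0$, then $p(t_0)\ne0$, so this block vanishes at $t_0$ to some order $j<k$. Gronwall's inequality gives $x^*=O(|t-t_0|^j)$, and (4) follows. □

## 3. Regularity of Adjoint Arcs and Duality for Second Order DFIs

We begin by comparing two normals to the graph.

**Lemma 3.1** Let $g\in C^{1,1}$ and $R\ge1$. For $i=1,2$ suppose that
$$t_i\in[0,1],\quad |w_i|\le R,\quad g(t_i,w_i)=0,\quad |\nabla_zg(t_i,w_i)|\ge1/R,\quad 0\le\lambda_i\le R.$$
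Let $\omega_i=\lambda_i\nabla g(t_i,w_i)$, with last block $q_i$. Put $a_i=\partial_tg(t_i,w_i)$ and $h=t_2-t_1$, and let $\Delta$ denote the second value minus the first. Then
$$c\big(|\Delta\omega|^2+|\Delta\lambda|^2\big)\le\langle\Delta\omega,\Delta w\rangle-h(\lambda_1a_2-\lambda_2a_1)+C\big(h^2+|\Delta q|^2\big), \tag{6}$$
where $c,C$ depend only on $g$ and $R$.

*Proof.* Put $\nu_i=\nabla g(t_i,w_i)$ and $\psi_i(w)=g(t_i,w)-\langle\nu_i,w-w_i\rangle$. By convexity, $\psi_i\ge0$. For a small fixed $s>0$,
$$0\le\psi_1\big(w_2-s\nabla\psi_1(w_2)\big)\le\psi_1(w_2)-\tfrac s2|\nabla\psi_1(w_2)|^2.$$
Since $\nabla\psi_1(w_2)=\Delta\nu+O(h)$, we obtain $\psi_1(w_2)\ge c|\Delta\nu|^2-Ch^2$. Also $g(t_1,w_2)=-ha_2+O(h^2)$ and $g(t_2,w_1)=ha_1+O(h^2)$. Therefore
$$c\lambda_1|\Delta\nu|^2-Ch^2\le\lambda_1\psi_1(w_2)+\lambda_2\psi_2(w_1)=\langle\Delta\omega,\Delta w\rangle-h(\lambda_1a_2-\lambda_2a_1)+O(h^2).$$
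The identity $\Delta\omega=(\Delta\lambda)\nu_2+\lambda_1\Delta\nu$, applied first to its last block, gives
$$|\Delta\lambda|+|\Delta\omega|\le C\big(|\Delta q|+\lambda_1|\Delta\nu|\big).$$
As $\lambda_1^2\le R\lambda_1$, inequality (6) follows. □

**Theorem 3.1** If $(P_C)$ is regular and $g\in C^{1,1}$, then every maximizer of $J$ on $W^{1,1}$ belongs to $W^{2,2}$. In particular, for $k=2$ the problem $(P_C^*)$ has a solution and $\alpha^*=\alpha$.

*Proof.* Let $p\not\equiv0$ be a maximizer. By Lemma 2.1, $x^*\ne0$ a.e., so $g(t,\tilde w(t))=0$ a.e. Apply (6) at the times $t$ and $t+h$, and integrate over $[0,1-h]$.

The arcs $p$ and $\tilde X$ are Lipschitz. Hence $|\Delta q|\le Ch$, and (1) gives
$$\int_0^{1-h}\langle\Delta\omega_p,\Delta\tilde w\rangle\,dt=\langle\Delta p,\Delta\tilde X\rangle\Big|_0^{1-h}=O(h^2).$$
For the remaining term we use
$$\lambda_1a_2-\lambda_2a_1=\Delta(\lambda a)-(a_1+a_2)\Delta\lambda.$$
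The integral of $\Delta(\lambda a)$ telescopes to $O(h)$, because $\lambda a$ is bounded. Consequently, in $L^2(0,1-h)$,
$$\|\Delta\omega_p\|^2+\|\Delta\lambda\|^2\le Ch^2+Ch\|\Delta\lambda\|.$$
Thus $\|\Delta\omega_p\|\le Ch$, which means that $\omega_p\in W^{1,2}(0,1)$. Since $p'+Sp$ is part of $\omega_p$, we get $p\in W^{2,2}$. The last assertion follows from Lemma 2.1 and $W^{2,2}\subset W^{2,1}$. □

**Remark 3.1** By (2), the sufficient conditions (a)–(d) of [7, Theorem 5.1] are therefore also necessary for the optimality of a regular arc when $g\in C^{1,1}$.

## 4. Construction of Problems with a Duality Gap

We construct problems in which the dual feasible set is a single ray.

**Definition 4.1** The problem $(P_C)$ is *rigid with generator $\tilde p$* if the following hold.

- It is autonomous and regular, each $Q_j$ is a point, and $\varphi$ is real analytic.
- The mapping $F$ has nonempty values and is globally Lipschitz in the Hausdorff distance.
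- We have $\alpha=1$ and $J(0)=0$, and the arcs with $J(p)>-\infty$ are exactly the nonnegative multiples of $\tilde p$.

Write $\tilde x^*=\tilde p_{k-1}$. If a component of $\tilde x^*$ does not lie in $\mathcal E$, then a rigid problem has $\alpha^*(\mathcal E)=0<1=\alpha$.

**Lemma 4.1** Let $g$ be independent of $t$. Let $G(X,z)$ be a finite sublinear function with $G(0,v)<0$ for some $v$. Suppose that the cone $K=\{G\le0\}$ satisfies $\Gamma\subset K$ and $\Gamma+K\subset\Gamma$. Let $\tilde x\in C^k$ and $\tilde p\in C^1$ satisfy, on $[0,1]$:

(i) $g(\tilde w)=G(\tilde w)=0$ and $\nabla_zg(\tilde w)\ne0$, and $G$ is differentiable at each $\tilde w(t)$;

(ii) $\omega_{\tilde p}(t)$ is a nonnegative multiple of $\nabla G(\tilde w(t))$, and $\tilde x^*(t)\ne0$ for $t>0$;

(iii) $\tilde X(0)=(0,\dots,0,e)$, where $G(0,e)\le0$ and $\langle\tilde x^*(0),e\rangle=0$.

Then the problem with $Q=\{\tilde X(0)\}$ and $\varphi(X)=\exp(-\langle\tilde p(1),X\rangle)$ is rigid with generator $\tilde p$.

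*Proof.* For a large constant $L$, the vector $(X_2-X_1,L|X_2-X_1|v)$ lies in $K$ for all $X_1,X_2$. Since $\Gamma+K\subset\Gamma$, the mapping $F$ has nonempty values and is Lipschitz.

By sublinearity and (ii), $\omega_{\tilde p}(t)$ is nonpositive on $K$ and vanishes at $\tilde w(t)$. Hence $W_\Gamma(\omega_{\tilde p})=0$. By (1) and (iii), also $\langle\tilde p,\tilde X\rangle\equiv0$, so $\tilde x$ has cost $1$.

The value $\varphi^*(-p(1))$ is finite exactly when $p(1)=\kappa\tilde p(1)$ with $\kappa\ge0$. Moreover,
$$J(\kappa\tilde p)=\kappa-\kappa\ln\kappa,\qquad J(0)=0.$$
In particular $J(\tilde p)=1$, so $\tilde x$ is optimal and $\alpha=1$. By (i), $\tilde x$ is regular.

Now let $J(p)>-\infty$. Then $p(1)=\kappa\tilde p(1)$ for some $\kappa\ge0$. Also $W_\Gamma(\omega_p(t))<\infty$ a.e., so $\omega_p(t)$ is nonpositive on $K$. Consider $\sigma=\langle p,\tilde X\rangle$. Since $\tilde w\in K$, we have $\sigma'\le0$. Since $(0,e)\in K$, we have $\langle x^*(t),e\rangle\le0$ a.e., and continuity gives $\sigma(0)\le0$. But $\sigma(1)=0$, so $\sigma\equiv0$.

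It follows that $\omega_p(t)$ is normal to $K$ at $\tilde w(t)$ for a.e. $t$. This normal cone is the ray spanned by $\nabla G(\tilde w(t))$. Therefore
$$\omega_p=\frac{\langle x^*,\tilde x^*\rangle}{|\tilde x^*|^2}\,\omega_{\tilde p}\quad\text{a.e.}$$
Thus $p$ and $\kappa\tilde p$ solve the same linear system with continuous coefficients on $(0,1]$, and they agree at $t=1$. Hence $p=\kappa\tilde p$. □

It suffices to verify (i)–(iii) on some interval $[0,T]$. Indeed, these conditions are preserved by passing to $\tilde x(Tt)$ and $T^{-j}\tilde p_j(Tt)$, with the corresponding diagonal change of variables in $g$ and $G$.

**Theorem 4.1** For every $k\ge2$ and every real function $f\in W^{2,2}(0,1)$, there is a rigid problem of order $k$ in $\mathbb R^4$, with $\nabla g$ globally Lipschitz, such that $f$ is a component of $\tilde x^*$.

*Proof.* Let $m(\tau)$ be the supremum of the averages of $|f''|$ over the subintervals of $[0,1]$ containing $\tau$. By the Hardy–Littlewood maximal theorem, $m\in L^2$. Define $h\in C^2([0,1])$ by
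$$h'''=1+m^2,\qquad h(0)=h'(0)=h''(0)=0.$$
Put
$$q(s)=\big(1,\ s,\ h(s),\ f(s)\big),\qquad Y(t)=\big(h(t)-th'(t),\ h'(t),\ -1,\ 0\big).$$
Let $\tilde p=(0,\dots,0,q)$ and $\omega=\omega_{\tilde p}=(0,\dots,0,q',q)$. Let $\tilde x^{(k-1)}=Y$, with $\tilde x^{(j)}(0)=0$ for $j<k-1$. Then
$$\langle q(s),Y(t)\rangle=h(t)+(s-t)h'(t)-h(s). \tag{7}$$
Applying $\partial_s+\partial_t$ and Taylor's formula, we obtain
$$\langle\omega(s),\tilde w(t)\rangle=h'(t)+(s-t)h''(t)-h'(s)=-\int_t^s(s-\tau)\big(1+m(\tau)^2\big)\,d\tau.$$
This vanishes for $s=t$. For every $\tau$ between $s$ and $t$ we have $|f'(s)-f'(t)|\le|s-t|\,m(\tau)$. Hence
$$\langle\omega(s),\tilde w(t)\rangle\le-\tfrac12\big(|s-t|^2+|f'(s)-f'(t)|^2\big). \tag{8}$$

All components of $\omega$ other than $f'$ are Lipschitz, and $1\le|\omega|\le C$. So, with $\nu=\omega/|\omega|$, there is $\varepsilon>0$ such that
$$\langle\nu(s),\tilde w(t)\rangle\le-\tfrac\varepsilon2|\nu(s)-\nu(t)|^2=-\varepsilon+\varepsilon\langle\nu(s),\nu(t)\rangle. \tag{9}$$
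This is a compatibility condition of the kind used by Azagra and Mudarra [1] for convex $C^{1,1}$ interpolation. We need control of the recession cone, so we write the interpolant explicitly:
$$D=\{w:\langle\nu(s),w\rangle\le-\varepsilon\ \text{ for all }s\in[0,1]\},$$
$$g(w)=\operatorname{dist}(w,D)^2-\varepsilon^2,\qquad G(w)=\max_{s\in[0,1]}\langle\omega(s),w\rangle.$$

By (9), the point $\tilde w(t)-\varepsilon\nu(t)$ lies in $D$. It is the projection of $\tilde w(t)$ onto a half-space containing $D$, and hence onto $D$. The squared distance to a nonempty closed convex set is convex and has a $2$-Lipschitz gradient. Thus $g$ has the required smoothness, and
$$g(\tilde w(t))=0,\qquad\nabla g(\tilde w(t))=2\varepsilon\nu(t).$$
In particular $\nabla_zg(\tilde w(t))\ne0$.

The set $\Gamma$ is the closed $\varepsilon$-neighbourhood of $D$. Therefore $\Gamma\subset K$ and $\Gamma+K\subset\Gamma$. For $v=(-1,0,0,0)$ we have $G(0,v)=-1$.

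By (8), the maximum defining $G(\tilde w(t))$ is zero and is attained only at $s=t$. So $G$ is differentiable at $\tilde w(t)$ with gradient $\omega(t)$. This proves (i) and (ii). Finally, for $e=Y(0)$, formula (7) gives $\langle q(s),e\rangle=-h(s)\le0$, with equality at $s=0$. This proves (iii), and Lemma 4.1 applies. □

**Corollary 4.1** Fix $k\ge2$ and a linear space $\mathcal E$ of real functions on $[0,1]$. The equality $\alpha^*(\mathcal E)=\alpha$ holds for all regular problems of order $k$ with $g\in C^{1,1}$ if and only if $W^{2,2}\subset\mathcal E$. In particular, $\alpha^*=\alpha$ holds for all these problems if and only if $k=2$.

*Proof.* Sufficiency follows from Lemma 2.1 and Theorem 3.1. For necessity, apply Theorem 4.1 to a function $f\in W^{2,2}\setminus\mathcal E$. □

If $x^*\in W^{2,2}$, then $x^{*\prime}$ has a modulus of continuity $o(\sqrt t)$. We show next that no fixed modulus of this kind works for all $C^\infty$ data. The underlying loss of smoothness under partial minimization is of the type found by Kiselman [5].

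Fix a convex nondecreasing $C^\infty$ function $\theta$ on $[0,\infty)$ that is constant near $0$ and satisfies $\theta(s)=s$ for $s\ge1/2$. Then $s\le\theta(s)\le s+1$.

**Theorem 4.2** Let $k\ge2$, and let $\rho$ be a positive nondecreasing function on $(0,1]$ with $\rho(t)=o(\sqrt t)$ as $t\downarrow0$. There is a rigid problem of order $k$ in $\mathbb R^3$ with $g\in C^\infty$ such that
$$\limsup_{t\downarrow0}\frac{|\tilde x^{*\prime}(t)-\tilde x^{*\prime}(0)|}{\rho(t)}=\infty. \tag{10}$$
In particular, there is one such problem with $\alpha=1$ and $\alpha^*(W^{2,r})=0$ for all $r>2$. If $k\ge3$, it has $\alpha^*=0$.

*Proof.* **Step 1: a degenerate smooth convex function.** For $j\ge3$ put $r_j=4^{-j}$. Choose a decreasing sequence with
$$0<a_j\le r_j^{\,j},\qquad\rho(a_j^2)\le a_jr_j^3.$$
There is an even $C^\infty$ function $a:\mathbb R\to[0,1]$, nondecreasing on $[0,\infty)$, with $a=a_j$ on $[r_j/2,r_j]$. To obtain it, join consecutive levels by rescaled copies of one smooth step. Their $i$-th derivatives are $O(a_jr_j^{-i})$, which tends to zero for each $i$.

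Define $A,B$ by $A''=a$ and $B''=a^2$, with zero values and first derivatives at $0$. For scalar $y,z$ put
$$\ell_0(y,z)=y^2\big(1+z^2/2\big)+yA(z)+B(z).$$
Since $|A'(z)|\le|z|a(z)$, we have
$$\partial_{yy}\ell_0\ge2,\qquad\partial_{zz}\ell_0=y^2+ya+a^2\ge\tfrac12(y^2+a^2),\qquad(\partial_{yz}\ell_0)^2\le5z^2(y^2+a^2).$$
The Hessian is therefore positive definite on $\{5z^2<1\}$, except at the origin. On the whole plane its norm is at most $C(1+y^2+z^2)$.

Take a smooth convex nondecreasing $\chi$ that vanishes near $0$ and satisfies $\chi'(s)\ge C(1+s)$ for $s\ge1/6$. Then $\ell=\ell_0+\chi(y^2+z^2)$ is smooth and strictly convex on $\mathbb R^2$. It equals $\ell_0$ near the origin, where it attains its minimum $0$.

**Step 2: the inclusion.** Write $x^{(k-1)}=(y_1,y_2,y_3)$ and $x^{(k)}=(z_1,z_2,z_3)$, and put $u=(y_1,z_1,y_2,z_2)$. Let $\beta$ be a smooth function with $\beta=0$ on $[0,\infty)$ and $\beta''>0$ on $(-\infty,0)$. Let $N$ be the gauge of the convex set $\{\Phi\le1\}$, where
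$$\Phi(u)=y_1+\beta(z_1)+\ell(y_2,z_2).$$
Then $N$ is finite and sublinear, $N\ge\max(y_1,0)$, and $N(0,1,0,0)=0$. By the implicit function theorem, $N$ is smooth wherever it is positive, and there
$$\nabla N(u)=\frac{\nabla\Phi(\bar u)}{d},\qquad\bar u=\frac u{N(u)},\qquad d=\langle\nabla\Phi(\bar u),\bar u\rangle\ge1. \tag{11}$$
Define
$$G=N-2y_1+y_2-z_3,\qquad g=\theta(N)-2y_1+y_2-z_3.$$
The function $g$ is convex and $C^\infty$, and $G\le g\le G+1$. Thus $\Gamma$ lies in $K$ and contains a translate of $K$, so $K$ is its recession cone. Also $G(0,v)<0$ for $v=(0,0,1)$.

**Step 3: the extremal.** For fixed $y_1>0$ and $y_2$, the function $N$ is strictly convex in $(z_1,z_2)$ on the half-plane $z_1\le0$. Indeed, if $N$ is affine on a segment there, then $\Phi=1$ on the segment joining the normalized endpoints. Strict convexity of $\beta+\ell$ for $z_1\le0$ makes the normalized endpoints equal. The original endpoints are then proportional and have the same $y_1$, so they coincide.

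Let $Z(y_1,y_2,q_1,q_2)$ be the minimizer of $N-q_1z_1-q_2z_2$ on this half-plane. At the parameter value $(1,0,0,0)$ the unique minimizer is $0$. By strict convexity, $Z$ is defined and continuous near that value. Peano's theorem gives a $C^1$ solution, on some interval $[0,T]$, of
$$(y_1',y_2')=Z,\qquad q_1'=N_{y_1}-2,\qquad q_2'=N_{y_2}+1,\qquad(y_1,y_2,q_1,q_2)(0)=(1,0,0,0).$$
Here the derivatives of $N$ are evaluated at $(z_1,z_2)=Z$. We take $T$ so small that $N>1/2$ along the solution.

By (11), $q_1'\le-1$, so $q_1<0$ for $t>0$. Since $N_{z_1}=0$ on $z_1=0$, the minimizer is then interior. Hence $q_i=N_{z_i}$ for $i=1,2$ on $[0,T]$.

Define $y_3$ by $y_3'=N-2y_1+y_2$ and $y_3(0)=0$. Put
$$\tilde x^{(k-1)}=(y_1,y_2,y_3),\qquad\tilde p=\big(0,\dots,0,(q_1,q_2,-1)\big),$$
with $\tilde x^{(j)}(0)=0$ for $j<k-1$. Then $g(\tilde w)=G(\tilde w)=0$ and $\omega_{\tilde p}=\nabla G(\tilde w)$. Conditions (i)–(iii) hold with $e=(1,0,0)$. After rescaling time, Lemma 4.1 gives a rigid problem.

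**Step 4: the modulus of continuity.** We work in the original time variable. As $t\downarrow0$, we have $\bar u\to(1,0,0,0)$, $d\to1$, $y_2=o(t)$ and $q_2\sim t$. Moreover $q_2'(0)=1$. Formula (11) gives
$$d\,q_2=B'(\bar z_2)+o(t),\qquad d\,(q_2'-1)=A(\bar z_2)+o(t).$$
Thus $B'(\bar z_2(t))\sim t$, and $\bar z_2(t)>0$ for small $t>0$. By continuity there are $t_j\to0$ with $\bar z_2(t_j)=r_j$ for all large $j$. For such $j$,
$$t_j\le2B'(r_j)\le2a_j^2r_j,\qquad A(r_j)\ge a_jr_j^2/8.$$
Consequently, for large $j$,
$$q_2'(t_j)-q_2'(0)\ge a_jr_j^2/16,\qquad\rho(t_j/T)\le\rho(a_j^2)\le a_jr_j^3.$$
This proves (10) for the rescaled problem.

For the last assertions take $\rho(t)=\sqrt t/\ln(e/t)$. If $x^*\in W^{2,r}$ with $r>2$, then $x^{*\prime}$ is Hölder with exponent $1-1/r>1/2$, which (10) excludes. Finally, $W^{k,1}\subset W^{2,\infty}$ for $k\ge3$. □

The hypothesis $g\in C^{1,1}$ in the second order result cannot be replaced by any weaker Hölder condition.

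**Theorem 4.3** There is a rigid problem with $k=2$ and $n=1$ such that $\nabla g$ has local modulus of continuity $O(h\ln(1/h))$, while $\alpha=1$ and $\alpha^*=0$.

*Proof.* Consider the symmetric Cantor set in $[0,1]$ whose $j$-th stage consists of $2^j$ intervals of length $l_j=2^{-j}/(j+1)$. Let $\mu$ give each of these intervals mass $2^{-j}$. The measure $\mu$ is singular, and $0$ lies in its support. An interval of length $h\in(l_{j+1},l_j]$ meets at most two intervals of stage $j$. Its mass is therefore at most $4(j+2)h$, which is $O(h\ln(1/h))$ as $h\to0$.

Put
$$N(x,y)=\sqrt{x^2+y^2}+\int|x-sy|\,d\mu(s),\qquad G=N-z,\qquad g=\theta(N)-z.$$
Differentiation under the integral shows that $\nabla N$ has the stated modulus away from the origin. So $\nabla g$ has it everywhere. As before, $\Gamma\subset K$ and $\Gamma+K\subset\Gamma$.

Let $\tilde x$ solve $\tilde x''=N(\tilde x,\tilde x')$ with $\tilde x(0)=0$ and $\tilde x'(0)=1$. Then $\tilde x'\ge1$, so $g(\tilde w)=G(\tilde w)=0$. Let $\tilde p=(p_0,p_1)$ solve
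$$p_0'=-p_1N_x,\qquad p_1'+p_0=-p_1N_y,\qquad\tilde p(0)=(1,0).$$
Thus $\omega_{\tilde p}=-p_1\nabla G(\tilde w)$, and (1) gives $p_0\tilde x+p_1\tilde x'\equiv0$. Since $\tilde p$ never vanishes, $p_0>0$, and hence $p_1<0$ for $t>0$. Lemma 4.1 applies with $e=v=1$.

Suppose that $p_1\in W^{2,1}$. Then $N_y(\tilde x,\tilde x')$ is locally absolutely continuous on $(0,1]$. With $u=\tilde x/\tilde x'$,
$$N_y(\tilde x,\tilde x')=(1+u^2)^{-1/2}+\int s\,d\mu(s)-2\int_0^us\,d\mu(s).$$
The function $u$ is $C^1$, with $u(0)=0$ and $u'(0)=1$. It follows that $u\mapsto\int_0^us\,d\mu(s)$ is locally absolutely continuous on some interval $(0,\varepsilon)$. This contradicts the choice of $\mu$. Hence $\alpha^*=0$. □

**Remark 4.1** In this example both $(P_C)$ and $(P_C^*)$ have solutions, yet their values differ. So the conclusion of [7, Theorem 5.2] does not follow from convexity and primal solvability alone. The existence of an adjoint pair, which its proof uses, is an essential hypothesis.

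## 5. The Dual Problem for Analytic DFIs

The graphs in Section 4 contain boundary half-lines that do not extend to whole lines. Analyticity excludes this. The same property, under the name of faithful convexity, is used in finite dimensional duality by Rockafellar [12].

**Theorem 5.1** Let $(P_C)$ be regular, with $g$ real analytic and independent of $t$. Then the supremum of $J$ over real analytic arcs equals $\alpha$. In particular, $\alpha^*=\alpha$ for every $k\ge2$.

*Proof.* **Step 1: the normals to $\Gamma$.** Let $\mathcal N$ be the orthogonal complement of the lineality space of $\Gamma$. Let $\mathcal B$ be the interior of $\operatorname{dom}W_\Gamma$ relative to $\mathcal N$. It is a convex cone, and $W_\Gamma$ is continuous on it.

Every nonzero normal $\nu$ to $\Gamma$ lies in $\mathcal B$. Indeed, $g=0$ on the face exposed by $\nu$. If this face contains a half-line, then $g$ vanishes on the whole line by analyticity. Hence the intersection of the face with $\mathcal N$ is nonempty and bounded. This intersection is the subdifferential of $W_\Gamma|_{\mathcal N}$ at $\nu$. A proper convex function has a nonempty bounded subdifferential only at interior points of its domain [10, Theorem 23.4].

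Let $\bar p$ be a maximizer of $J$, with last block $x^*$, and put $\bar\omega=\omega_{\bar p}$. We may assume $\bar p\not\equiv0$. By Theorem 3.1, $\bar p\in C^1$. Where $x^*\ne0$, put $\hat\omega=\bar\omega/|x^*|$ and $\hat q=x^*/|x^*|$. Since $g$ is autonomous, Lemma 3.1 applies with $h=0$ and gives
$$|\hat\omega(s)-\hat\omega(t)|^2\le C\big(|\tilde X(s)-\tilde X(t)|+|\hat q(s)-\hat q(t)|\big).$$
By (4), $\hat\omega$ therefore has one-sided limits at each zero of $x^*$, and they agree at zeros of even order. Because $\tilde w$ is bounded, all values and one-sided limits of $\hat\omega$ are nonzero normals to $\Gamma$. So they lie in $\mathcal B$.

**Step 2: a linear system.** Let $V$ be the span of $\bar p([0,1])$. Consider the linear space of pairs $(p,p')\in V\times V$ with $(p'+Sp,p_{k-1})\in\mathcal N$. It contains every $(\bar p(t),\bar p'(t))$, so it projects onto the first factor. Hence it is described by
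$$p'=Ap+u,\qquad u\in U:=\{u\in V:(u,0)\in\mathcal N\}, \tag{12}$$
for some linear map $A:V\to V$. The arc $\bar p$ solves (12) with a continuous control, and every solution has $\omega_p\in\mathcal N$.

We claim that (12) has solutions $p$, with $J(p)$ arbitrarily close to $\alpha$, such that
$$\omega_p=\pi\psi,\qquad\psi\in C([0,1];\mathcal B), \tag{13}$$
where $\pi\not\equiv0$ is a polynomial that is nonnegative on $[0,1]$.

If $x^*$ has no zero of odd order in $(0,1)$, take $p=\bar p$ and $\pi=\pm\prod(t-t_i)^{j_i}$, where $t_i$ are the zeros of $x^*$ and $j_i$ their orders. Then (13) follows from Step 1 and (4).

Suppose instead that $t_0\in(0,1)$ is a zero of odd order $j$. The function $\bar\omega/(t-t_0)^j$ has right limit $\nu_+$ and left limit $-\nu_-$, with $\nu_\pm\in\mathcal B$. By (4), its last block has no jump. Therefore
$$\nu_++\nu_-=(u_0,0)\in\mathcal B.$$
For $\xi\perp V$ we have $\langle\xi,\bar p'+S\bar p\rangle=\langle\xi,S\bar p\rangle$. By (4), this is a polynomial plus $O(|t-t_0|^{j+1})$, so its bounded quotient by $(t-t_0)^j$ has no jump. Thus $\langle\xi,u_0\rangle=0$, and $u_0\in U$.

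Choose a solution $\eta$ of (12) with a continuous control $u$, such that $\eta=0$ and $u=u_0$ at $0$, at $1$, and at all zeros of $x^*$. This is possible on each interval between consecutive such points. Indeed, the continuous controls vanishing at both ends are dense in $L^1$, so they reach the same finite dimensional subspace as all controls do.

Near the zeros of $x^*$ we have $\omega_\eta\in\mathcal B$ and $\bar\omega\in\mathcal B\cup\{0\}$. Elsewhere $\bar\omega$ stays in a compact subset of $\mathcal B$. So for small $\varepsilon>0$ the arc $p=\bar p+\varepsilon\eta$ satisfies (13) with $\pi=1$. It has the same endpoints as $\bar p$, and hence $J(p)$ is finite. By concavity, $J(\bar p+\varepsilon\eta)\to\alpha$ as $\varepsilon\downarrow0$. The claim is proved.

**Step 3: approximation.** Take $p,\pi,\psi$ from Step 2. By (4) and (13), at each zero $t_i$ of $\pi$ the control $u=p'-Ap$ is a polynomial plus $o(|t-t_i|^{j_i})$. Hermite interpolation gives $u=u_1+\pi f$, where $u_1$ is a polynomial and $f$ is continuous, both with values in $U$.

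Choose $U$-valued polynomials $f_m\to f$ uniformly, such that the solutions of
$$\eta_m'=A\eta_m+\pi(f_m-f),\qquad\eta_m(0)=0,$$
vanish at $1$ and at all the $t_i$. These are finitely many continuous linear conditions satisfied by $f$, so they can be preserved in the Weierstrass approximation. Integrating from the nearest zero of $\pi$, or from $0$ if there is none, we get
$$|\eta_m|+|\eta_m'|\le C\|f_m-f\|_\infty\,\pi.$$

The arc $p+\eta_m$ solves (12) with a polynomial control, so it is real analytic. It has the same endpoints as $p$, and $\omega_{p+\eta_m}/\pi\to\psi$ uniformly in $\mathcal N$. Since $W_\Gamma$ is positively homogeneous and continuous on $\mathcal B$, it follows that $J(p+\eta_m)\to J(p)$. □

In both examples below, $k\ge3$ and $\tau=t-1/2$.

**Example 5.1** The dual supremum need not be attained under the hypotheses of Theorem 5.1. Let $n=1$, write $y=x^{(k-1)}$, and take $g=z^2+y-1$. Put $r=1-|\tau|/2$. An arc with $\tilde y=1-r^2$ has $\tilde z=r\operatorname{sgn}\tau$, so it is feasible and regular. Let $q$ solve
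$$q'=1+\frac{|q|}{2r},\qquad q(1/2)=0,$$
and put $\tilde p=(0,\dots,0,-1,q)$. Then $\omega_{\tilde p}=\frac{|q|}{2r}\nabla g(\tilde w)$.

Take $Q=\{\tilde X(0)\}$ and $\varphi(X)=-\langle\tilde p(1),X\rangle$. By (2), $\tilde x$ and $\tilde p$ are optimal. By Lemma 2.1, $\tilde p$ is the only maximizer of $J$. Since $q''$ jumps at $t=1/2$, we have $q\notin W^{3,1}$. Thus $\alpha^*=\alpha$, but $(P_C^*)$ has no solution.

**Example 5.2** Autonomy cannot be omitted from Theorem 5.1. Let $n=2$, $x^{(k-1)}=(y_1,y_2)$, $x^{(k)}=(z_1,z_2)$, and
$$g=\tfrac12(2y_1+\tau z_1)^2-z_2,\qquad\varphi=y_2-y_1/4.$$
Take $Q_{k-1}=\mathbb R\times\{0\}$ and $Q_j=\{0\}$ for $j<k-1$. Write $\tau_+=\max(\tau,0)$. By (2), the regular arc with $\tilde x^{(k-1)}=(\tau_+/3,\ \tau_+^3/6)$ is optimal, with $x^*=(\tau_+^2,-1)$ and all other $p_j$ equal to zero.

Conversely, $J(p)>-\infty$ forces $p_j\equiv0$ for $j<k-1$, as well as $x_1^*(0)=0$ and $x_1^*(1)=1/4$. Since $\Gamma(t)$ is invariant in the direction $(y_1,z_1)=(\tau,-2)$, it also forces $\tau x_1^{*\prime}=2x_1^*$. Hence $x_1^*=\tau_+^2\notin W^{3,1}$, and $\alpha^*=-\infty$.

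## 6. Conclusion

For regular convex problems given by one $C^{1,1}$ inequality, the smallest linear space of adjoint components that always preserves duality is $W^{2,2}$, whatever the order of the inclusion. The class $W^{2,1}$ used in [7] contains this space, so the second order dual is exact and attained for all such problems. The classes $W^{k,1}$ with $k\ge3$ do not contain it. The resulting gap persists for $C^\infty$ data and disappears for autonomous analytic data. An exact description of the adjoint arcs of $C^\infty$ problems remains open; Theorem 4.2 shows only that their derivatives have no common modulus of continuity $o(\sqrt t)$.

## References

[1] D. Azagra and C. Mudarra, Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$, *Proc. London Math. Soc.*, **114** (2017), 133–158.

[2] M. Carozza, J. Kristensen and A. Passarelli di Napoli, Regularity of minimizers of autonomous convex variational integrals, arXiv:1310.4435.

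[3] C. Carstensen and S. Müller, Local stress regularity in scalar nonconvex variational problems, *SIAM J. Math. Anal.*, **34** (2002), 495–509.

[4] F. Clarke and M. R. de Pinho, Optimal control problems with mixed constraints, *SIAM J. Control Optim.*, **48** (2010), 4500–4524.

[5] C. O. Kiselman, How smooth is the shadow of a smooth convex body?, *J. London Math. Soc.*, **33** (1986), 101–109.

[6] D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley, New York, 1969.

[7] E. N. Mahmudov, Infimal convolution and duality in convex optimal control problems with second order evolution differential inclusions, arXiv:1906.06872.

[8] E. N. Mahmudov, On the duality theory for problems with higher order differential inclusions, arXiv:1906.07721.

[9] E. N. Mahmudov, Optimal control of differential inclusions with endpoint and state constraints and duality, arXiv:2009.07721.

[10] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

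[11] R. T. Rockafellar, Existence and duality theorems for convex problems of Bolza, *Trans. Amer. Math. Soc.*, **159** (1971), 1–40.

[12] R. T. Rockafellar, Ordinary convex programs without a duality gap, *J. Optim. Theory Appl.*, **7** (1971), 143–148.

[13] F. Santambrogio, Regularity via duality in calculus of variations and degenerate elliptic PDEs, *J. Math. Anal. Appl.*, **457** (2018), 1649–1674.
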